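# The Critical Resolution of Padded Histograms for Biased Strongly Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biased density is observed through $n$ terms of a stationary sequence with strong mixing coefficients $O(\exp(-cm^\theta))$ and bounded one- and two-dimensional densities. We study the histogram of the debiased sample on $D$ cells, padded with a fixed proportion of independent uniform points. Its law is asymptotically determined, in total variation, by the two-dimensional laws of the sequence if $D=o(n)$ when $\theta>1$, and if $D\le c_*n/(\ln n)^{2/\theta-1}$ when $\theta\le1$. Both orders are optimal in the worst case over the model. In the same range, under an additional summability condition, the histogram is contiguous to its i.i.d. counterpart.

## 1. Introduction

In the biased density model, one observes $Z_1,\dots,Z_n$ with common density
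$$g(z)=\mu^{-1}w(z)f(z),\tag{1.1}$$
where $w$ is a known weight, $f$ is the density of interest and $\mu=\int wf$. Chesneau [1] estimates $f$ when the sequence is exponentially strongly mixing with exponent $\theta$ and has bounded two-dimensional densities. His wavelet estimators use resolutions up to $n/(\ln n)^{1+1/\theta}$ and attain the i.i.d. rates (see [2]) up to logarithms. This suggests a question about the data themselves: *under these assumptions, up to which resolution does the sample look independent?*

The principle that smoothing hides weak dependence is known as whitening by windowing [3]. It is usually established for one estimator at a time; see, for example, [4, 5]. The closest results on whole samples are the following. Neumann [6] pairs a weakly dependent sample with an i.i.d. one so that the two sets nearly coincide, and deduces strong approximations for kernel estimators. De Bernardini, Gallesco and Popov [7] bound the total variation distance between the local times of a Markov chain and those of an i.i.d. sequence, under conditions on the transition density. Han and Niles-Weed [8] prove contiguity for randomly permuted independent variables. The model of [1] has no Markov structure, and three observations need not have a joint density.

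In this paper, we add a small proportion of uniform points to the sample and consider all the statistics of the resulting histogram at once. We prove that dependence beyond pairs is invisible up to a critical resolution, of order
$$n\quad\text{if }\theta>1,\qquad\qquad \frac{n}{(\ln n)^{2/\theta-1}}\quad\text{if }\theta\le1,$$
and that it can be detected above this resolution. The logarithmic exponent jumps at the geometric rate $\theta=1$. The statement is false without the added points.

Section 2 gives the assumptions. Section 3 defines the histogram, and Section 4 describes the estimators covered. The results are stated in Section 5 and proved in Section 6.

## 2. Assumptions on the Model

The sequence $(Z_i)_{i\in\mathbb Z}$ is strictly stationary with values in $[0,1]$. Let $a_m$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(Z_i,i\le0)$ and $A'\in\sigma(Z_i,i\ge m)$. We suppose that, for some $\gamma,c,\theta>0$,
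$$a_m\le\bar a(m)\quad(m\ge1),\qquad\text{where }\bar a(t)=\gamma\exp(-ct^\theta).\tag{2.1}$$

As in [1], $w$ is bounded and bounded away from zero, $f$ is bounded, and the densities $g_m$ of $(Z_0,Z_m)$ are uniformly bounded. Thus, for some $B\ge1$,
$$g\le B,\qquad g_m\le B^2\quad(m\ge1).\tag{2.2}$$
No smoothness or lower bound is required of $f$.

## 3. Histograms and Long-Run Covariances

Let $D\ge2$ be a power of two, and divide $[0,1]$ into equal intervals $I_1,\dots,I_D$. Fix $\varepsilon\in(0,1]$ and a measurable function $\pi:[0,1]\to[0,1]$.

Keep each $Z_i$ with probability $\pi(Z_i)$, independently given the data. The choice $\pi=(\inf w)/w$ removes the bias, since a retained point then has density $f$. The choice $\pi=1$ keeps the whole sample. Let $e_1,\dots,e_D$ be the canonical basis of $\mathbb R^D$. Set $Y_i=e_x$ if $Z_i$ is kept and lies in $I_x$, and $Y_i=0$ if it is discarded.

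Next, add a Poisson number, with mean $\varepsilon n$, of independent uniform points. The *padded histogram* is
$$N=\sum_{i=1}^nY_i+\Pi,\tag{3.1}$$
where $\Pi$ is independent of $(Y_i)$ and has independent Poisson coordinates with mean $\nu=\varepsilon n/D$. We write $P$ for the law of $N$, and $Q$ for its law when the $Z_i$ are i.i.d. with density $g$.

For an array of any order, $\|\cdot\|$ is the Euclidean norm of its entries and $\langle\cdot,\cdot\rangle$ is the associated inner product. Set
$$p=\mathbb EY_0,\qquad\Gamma_m=\mathbb E(Y_m\otimes Y_0)-p\otimes p,\qquad K=D\sum_{m\ge1}(\Gamma_m+\Gamma_m^{\top}).\tag{3.2}$$
The matrix $K$ vanishes for pairwise independent sequences. Bessel's inequality for the orthonormal functions $D\mathbb I_{I_x\times I_y}$ shows that $\|K\|$ is bounded in $D$ whenever
$$\sum_{m\ge1}\|g_m-g\otimes g\|_{\mathbb L^2}<\infty.\tag{3.3}$$
This holds if (2.1) is satisfied by the coefficients $\beta_m$ of absolute regularity, because $\|g_m-g\otimes g\|_{\mathbb L^2}^2\le2B^2\beta_m$. We assume (3.3) only where stated.

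## 4. Estimators

Our results apply to every estimator, test or confidence set computed from $N$. For example, with $\pi=(\inf w)/w$, the mean of $N_x-\nu$ is proportional to $\int_{I_x}f$, which leads to
$$\widetilde f=\frac{D\sum_x(N_x-\nu)\mathbb I_{I_x}}{\max\{1,\sum_x(N_x-\nu)\}}.\tag{4.1}$$
Truncating or thresholding the wavelet expansion of $\widetilde f$ gives binned, randomized analogues of the estimators of [1]. For the Haar basis, the levels up to $j_1$ correspond to $D=2^{j_1+1}$.

## 5. Results

Write $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$ and, for $n\ge3$,
$$L_n=\begin{cases}(\ln n)^{2/\theta-1}&\text{if }\theta\le1,\\ 1&\text{if }\theta>1.\end{cases}$$

**Theorem 5.1** (upper bound). *There exist $c_*,C>0$, depending only on $\gamma,c,\theta,B,\varepsilon$, with the following property. Let $(Z_i)$ and $(Z_i')$ satisfy the assumptions of Section 2 with the same density $g$. Define $P,K$ and $P',K'$ with the same $\pi$. If $n^{2/3}\le D\le c_*n/L_n$, then*
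$$d_{TV}(P,P')\le\frac{\|K-K'\|}{\varepsilon}+C\sqrt{\frac Dn}.\tag{5.1}$$
*Moreover, for every set $A$,*
$$P(A)\le e^3\Big(P'(A)+C\sqrt{D/n}\Big)^{\tau},\qquad\tau=\exp(-11\|K-K'\|/\varepsilon).\tag{5.2}$$

The proof combines the Lindeberg method (see [9] for mixing sequences) with the iteratively centered moments of [10]. The usual bound on these moments decays with the largest gap between the indices. The sharp resolution comes from a bound that decays with their diameter (Lemmas 6.3 and 6.4).

**Corollary 5.2.** *Under the assumptions of Section 2, let $D=D_n$ satisfy $D=o(n)$ and $D\le c_*n/L_n$.*

1. *If two such sequences have the same two-dimensional laws, then $d_{TV}(P,P')\to0$, uniformly over the sequences. In particular, $d_{TV}(P,Q)\to0$ uniformly over pairwise independent sequences.*
2. *If (3.3) holds, then $P(A_n)\to0$ if and only if $Q(A_n)\to0$, for any sets $A_n$.*

Under (3.3), every estimator of Section 4 therefore has the same rates of convergence in probability as in the i.i.d. case, for every loss.

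**Theorem 5.3** (lower bounds). *Fix any $\gamma,c,\theta,\varepsilon$, let $f=w=\pi=1$, and let $D=D_n$. In each case below, for all large $n$, there is a pairwise independent stationary sequence, depending on $n$ and satisfying (2.1), with the stated property.*

1. *For any $\theta$, one has $d_{TV}(P,Q)\ge c_0\min(1,D/n)$ for a constant $c_0>0$, and $d_{TV}(P,Q)\to1$ if $D/n\to\infty$.*
2. *If $\theta\le1$ and $D\ge C_*n/L_n$ for a large enough constant $C_*$, there are sets $A_n$ with $Q(A_n)\to0$ and $\liminf P(A_n)>0$. If $\theta<1$, then $P(A_n)\to1$.*

Thus the range of Corollary 5.2 is optimal in the worst case, exactly for $\theta>1$ and up to a constant factor for $\theta\le1$. The resolution $n/(\ln n)^{1+1/\theta}$ of [1] is below the critical one for $\theta>1/2$ and above it for $\theta<1/2$. This does not affect the integrated risk bound of [1]: the sets $A_n$ concern the largest count, and so the uniform error.

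The jump has a simple heuristic explanation. Condition (2.1) permits a run of about $(\ln n)^{1/\theta}$ observations in one cell. For $\theta\le1$, this run competes with the largest i.i.d. fluctuation, of order $\sqrt{(n/D)\ln n}$. For $\theta>1$, it is smaller than the largest i.i.d. count even when $D=n$.

**Remark 5.4.** One cannot take $\varepsilon=0$. Identify the cells with $\mathbb F_2^j$, where $D=2^j$. Tile $\mathbb Z$ by a stationary renewal process of windows of length 3 or 4, equally likely. Fill each window with uniform labels conditioned to have sum zero, and draw $Z_i$ uniformly in its cell. This sequence is pairwise independent. From any state, a new window starts ten steps later with probability bounded below, so (2.1) holds with $\theta=1$ and absolute constants. With probability bounded below, $\{1,\dots,n\}$ is a union of windows, and then the labels have sum zero. Under independence, this event has probability $1/D$.

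## 6. Proofs

Below, $C$ stands for constants depending only on $\gamma,c,\theta,B,\varepsilon$. Set
$$q=(\ln n)^{1/\theta},\qquad J=\lceil\ln n\rceil,\qquad\delta=\sqrt{D/n}.$$

### 6.1. Auxiliary Results

In this subsection, $n$ is large, $D\ge n^{2/3}$ and $\nu\ge\nu_0L_n$. The constant $\nu_0\ge1$ is fixed in Proposition 6.5.

Conditioning on the auxiliary randomization shows that $(Y_i)$ satisfies (2.1). By (2.2), the entries of $p$ are at most $B/D$, and those of $\mathbb E(Y_m\otimes Y_0)$ are at most $B^2/D^2$ for $m\neq0$. Each of these arrays has total mass at most 1. Hence
$$\|p\|\le(B/D)^{1/2},\qquad\|\mathbb E(Y_m\otimes Y_0)\|\le B/D.\tag{6.1}$$
It follows that $\|\Gamma_m\|\le\min\{2B/D,D\bar a(m)\}$, and so
$$\sum_{m\ge1}\|\Gamma_m\|\le Cq/D,\qquad\sum_{m\ge1}m\|\Gamma_m\|\le Cq^2/D.\tag{6.2}$$

**Lemma 6.1** (see [11]). *Let $\xi,\xi'$ be bounded random vectors in a Euclidean space, measurable with respect to two $\sigma$-algebras with strong mixing coefficient $\alpha$. Then*
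$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le10\,\alpha\,\sup\|\xi\|\,\sup\|\xi'\|.$$

The constant does not depend on the dimension. The lemma follows from the scalar covariance inequality and Grothendieck's inequality.

For $H:\mathbb N^D\to\mathbb R$, let $\nabla_xH(M)=H(M+e_x)-H(M)$, and let $\nabla^rH$ be the array $(\nabla_{x_1}\cdots\nabla_{x_r}H)$. Fix $A\subset\mathbb N^D$ and set $h(M)=\mathbb P(M+\Pi\in A)$.

**Lemma 6.2.** *For every $M$, every $r\ge1$ and every $t\in[2,\nu/2]$,*
$$\|\nabla^rh(M)\|\le\sqrt{r!}\,\nu^{-r/2},\tag{6.3}$$
$$\|\nabla^2h(M)\|\le4t\nu^{-1}h(M)^{1-1/t}.\tag{6.4}$$

*Proof of Lemma 6.2.* Let $F=\mathbb I_A(M+\cdot)$. Parseval's identity for the Poisson law [12, Theorem 1.1] states that
$$\mathbb EF(\Pi)^2=\sum_{r\ge0}\frac{\nu^r}{r!}\|\mathbb E\nabla^rF(\Pi)\|^2.$$
This gives (6.3).

For (6.4), we adapt the usual proof of the level-2 inequality [13, Chapter 9]. Split $\Pi$ into two independent Poisson vectors with means $\nu/2$, and let $\xi,\xi'$ be their centered and standardized versions. Poisson summation by parts gives
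$$\nabla_x\nabla_yh(M)=2\nu^{-1}\mathbb E(F(\Pi)\xi_x\xi'_y).$$
For a unit vector $v$, we have $\mathbb E\exp(\pm\sqrt t\langle v,\xi\rangle)\le e^t$, since $t\le\nu/2$. As $|y|^t\le(\sqrt t/e)^te^{\sqrt t|y|}$, we get $\|\langle v,\xi\rangle\|_{\mathbb L^t}\le\sqrt{2t}$. For a matrix $\Lambda$, conditioning on $\xi'$ and using Minkowski's inequality yields
$$\|\langle\xi,\Lambda\xi'\rangle\|_{\mathbb L^t}\le\sqrt{2t}\Big(\sum_x\|(\Lambda\xi')_x\|_{\mathbb L^t}^2\Big)^{1/2}\le2t\|\Lambda\|.$$
Hölder's inequality and duality now give (6.4). □

A *chain* of order $r$ is a tuple of integers $\mathbf i=(i_1>\dots>i_r)$. Its diameter is $\ell=i_1-i_r$. Define recursively
$$U_{(i_1)}=Y_{i_1},\qquad\kappa_{\mathbf i}=\mathbb EU_{\mathbf i},\qquad U_{(\mathbf i,l)}=(U_{\mathbf i}-\kappa_{\mathbf i})\otimes Y_l\quad(l<i_r).$$
For a set $E$ of indices, let $Y_E=\bigotimes_{i\in E}Y_i$, in decreasing order. By induction,
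$$U_{\mathbf i}=\sum(-1)^{s-1}\,\mathbb EY_{E_1}\otimes\cdots\otimes\mathbb EY_{E_{s-1}}\otimes Y_{E_s},\tag{6.5}$$
where the sum runs over the $2^{r-1}$ partitions of the chain into consecutive blocks $E_1,\dots,E_s$. In particular, $\|U_{\mathbf i}\|\le2^{r-1}$.

**Lemma 6.3.** *For a chain of order $r\ge3$ and diameter $\ell$,*
$$\|\kappa_{\mathbf i}\|\le C2^r\big(D^{-1}\bar a(\ell/2)^{1/2}+D^{-3/2}\big).$$

*Proof of Lemma 6.3.* The norm $\|\mathbb EY_E\|$ does not increase when $E$ is enlarged. Indeed, each entry is then replaced by nonnegative numbers whose sum is at most that entry. By (6.1), every term of (6.5) with at least two blocks therefore has an expectation of norm at most $(B/D)^{3/2}$.

For the term with one block, it suffices to bound $\|\mathbb E(Y_i\otimes Y_j\otimes Y_k)\|$ for $i>j>k$ with $i-k=\ell$. By symmetry, suppose that $j-k\ge\ell/2$. Put $V=Y_i\otimes Y_j$ and
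$$\Lambda=\mathbb E(V\otimes Y_k)-\mathbb EV\otimes p.$$
View $\Lambda$ as a matrix whose rows are indexed by pairs of cells. Each row has $\ell^1$ norm, and hence Euclidean norm, at most $2B^2/D^2$. The vector $\Lambda^\top V$ is one of these rows or zero. By Lemma 6.1,
$$\|\Lambda\|^2=\mathbb E\langle\Lambda^\top V,Y_k\rangle-\langle\mathbb E\Lambda^\top V,p\rangle\le20B^2D^{-2}\bar a(\ell/2).$$
Finally, $\|\mathbb EV\otimes p\|\le(B/D)^{3/2}$. □

Let $\mathcal N(\mathbf i)$ be the supremum of $|\mathbb E\langle G,U_{\mathbf i}\rangle|$ over arrays $G$ that are measurable with respect to $(Y_l)_{l<i_r}$ and satisfy $\|G\|\le1$. Clearly $\|\kappa_{\mathbf i}\|\le\mathcal N(\mathbf i)\le2^r$.

**Lemma 6.4.** *There is a constant $c_1>0$ such that, for a chain of order $r$ and diameter $\ell=uq$ with $u\ge4$,*
$$\mathcal N(\mathbf i)\le C2^rn^{-c_1u^{\min(\theta,1)/2}}.$$

*Proof of Lemma 6.4.* Put $d=q\sqrt u$, so that $\bar a(d)=\gamma n^{-cu^{\theta/2}}$.

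Suppose first that $i_s-i_{s+1}\ge d$ for some $s$. Write $U_t,\kappa_t,\mathcal N_t$ for the quantities attached to $(i_1,\dots,i_t)$. For $t>s$,
$$U_t=(U_s-\kappa_s)\otimes Y_{i_{s+1}}\otimes\cdots\otimes Y_{i_t}-\sum_{s<v<t}\kappa_v\otimes Y_{i_{v+1}}\otimes\cdots\otimes Y_{i_t}.$$
Contracting $G$ with $Y_{i_{s+1}},\dots,Y_{i_t}$ gives an array of norm at most 1 that depends only on times up to $i_{s+1}$. By Lemma 6.1,
$$\mathcal N_t\le10\cdot2^{s-1}\bar a(d)+\sum_{s<v<t}\mathcal N_v.$$
Hence $\mathcal N_r\le10\cdot2^r\bar a(d)$.

Suppose now that all gaps are smaller than $d$. With $k=\lfloor\ell/(2d)\rfloor\ge\sqrt u/4$, choose greedily elements $i_r=j_0<j_1<\dots<j_k$ of the chain such that $d\le j_t-j_{t-1}<2d$.

Consider one term of (6.5). Up to sign, its contribution to $\mathbb E\langle G,U_{\mathbf i}\rangle$ is $\mathbb E\langle G,\widetilde Y_{i_1}\otimes\cdots\otimes\widetilde Y_{i_r}\rangle$. Here $\widetilde Y=Y$ on the last block, and each other block uses its own independent copy of the sequence.

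The squared entries of $G$ form a subprobability measure. Let $F_t$ be its marginal on the coordinates $j_1,\dots,j_t$, and set
$$\rho_t=\mathbb E\langle F_t,\widetilde Y_{j_1}\otimes\cdots\otimes\widetilde Y_{j_t}\rangle,\qquad\rho_0=\mathbb E\|G\|^2\le1.$$
By the Cauchy–Schwarz inequality, the contribution is at most $\sqrt{\rho_k}$ in absolute value.

We can write $\rho_t=\mathbb E\langle\xi,\widetilde Y_{j_t}\rangle$, where $\xi$ is a nonnegative vector whose total mass is at most 1 and has mean $\rho_{t-1}$. Condition on all copies except the one supplying $\widetilde Y_{j_t}$. Then $\xi$ depends only on times up to $j_t-d$, and Lemma 6.1 gives
$$\rho_t\le(B/D)\rho_{t-1}+10\bar a(d).$$
Since $B/D\le n^{-1/2}\le1/2$, we obtain $\rho_k\le n^{-\sqrt u/8}+20\bar a(d)$. Summing over the terms of (6.5) ends the proof. □

Call $H$ *admissible* if $\sup_M\|\nabla^rH(M)\|\le\sqrt{r!}\,\nu^{-r/2}$ for $1\le r\le J$. Let $S_i=Y_1+\dots+Y_i$ and $S_0=0$.

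**Proposition 6.5.** *If $\nu_0$ is a large enough constant, then, for every admissible $H$ and every $i\ge1$,*
$$\mathbb E\big(H(S_i)-H(S_{i-1})\big)=\langle\mathbb E\nabla H(S_{i-1}),p\rangle+\sum_{m=1}^{i-1}\langle\mathbb E\nabla^2H(S_{i-m-1}),\Gamma_m\rangle+R,\tag{6.6}$$
*with $|R|\le C\delta/n$.*

*Proof of Proposition 6.5.* Let $\mathbf i$ be a chain of positive integers. Telescoping $\nabla^rH(S_{i_r-1})$ down to the deterministic array $\nabla^rH(0)$ gives
$$\mathbb E\langle\nabla^rH(S_{i_r-1}),U_{\mathbf i}\rangle=\langle\mathbb E\nabla^rH(S_{i_r-1}),\kappa_{\mathbf i}\rangle+\sum_{l=1}^{i_r-1}\mathbb E\langle\nabla^{r+1}H(S_{l-1}),U_{(\mathbf i,l)}\rangle.$$
Start from $\mathbf i=(i)$ and iterate until order $J$. Orders 1 and 2 give the displayed terms of (6.6). A chain of order $3\le r<J$ contributes at most $\sqrt{r!}\,\nu^{-r/2}\|\kappa_{\mathbf i}\|$ to $|R|$. A chain of order $J$ contributes at most $\sqrt{J!}\,\nu^{-J/2}\mathcal N(\mathbf i)$.

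At most $\binom{\ell-1}{r-2}$ of these chains have order $r$ and diameter $\ell$. Set
$$\Phi_r(\ell)=\binom{\ell-1}{r-2}2^r\sqrt{r!}\,\nu^{-r/2},\qquad\Phi(\ell)=\sum_{r=3}^J\Phi_r(\ell),\qquad\zeta=\frac{4\ell}{\sqrt\nu}.$$
We have $\binom{\ell-1}{r-2}\le\binom{\ell+1}{r}\le(2\ell)^r/r!$. Also $\nu\ge1$, and $\Phi_r(\ell)=0$ unless $r\le\ell+1$. Therefore
$$\Phi_r(\ell)\le\frac{\zeta^r}{\sqrt{r!}},\qquad\Phi(\ell)\le\nu^{-3/2}4^\ell\sqrt{(\ell+1)!}.\tag{6.7}$$
We also use $\sum_{r\ge0}y^r/\sqrt{r!}\le\sqrt2e^{y^2}$, which follows from the Cauchy–Schwarz inequality.

For a constant $u_0\ge4$, write $|R|\le R_1+R_2+R_3$. The term $R_1$ collects the chains with $\ell>u_0q$. The terms $R_2$ and $R_3$ collect the other chains, of order less than $J$ and equal to $J$ respectively.

*Upper Bound for $R_1$.* We claim that $\Phi(uq)\le n^{C\ln u}$ for $u\ge4$, with $C$ independent of $\nu_0$.

If $\theta\le1$, then $\nu\ge L_n=q^2/\ln n$, so $\zeta\le4u\sqrt J$ and $\Phi(uq)\le\sqrt2(4eu)^J$.

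If $\theta>1$, fix $\sigma\in(1/\theta,1)$. For $\ell\le(\ln n)^\sigma$, the second bound in (6.7) gives $\Phi(\ell)\le n$. For larger $\ell$, we have $u\ge(\ln n)^{\sigma-1/\theta}$, so $\ell\le u^C$. The first bound then gives $\Phi(\ell)\le C(4\ell)^J\le n^{C\ln u}$. This proves the claim.

Fix $u_0$ such that $c_1u^{\min(\theta,1)/2}-C\ln u\ge3+\ln u$ for $u\ge u_0$. By Lemma 6.4,
$$R_1\le Cn^{-3}\sum_{\ell>u_0q}(\ell/q)^{-\ln n}\le Cn^{-2}.$$

*Upper Bound for $R_2$.* Fix $\eta>0$ with $\eta<c2^{-\theta-1}$ and $\eta u_0^\theta\le1/4$. We claim that
$$\Phi(\ell)\le C\nu^{-3/2}\exp(\eta\ell^\theta)\qquad(\ell\le u_0q).\tag{6.8}$$
For $\theta>1$, this follows from the second bound in (6.7). For $\theta\le1$, the first bound gives $\Phi(\ell)\le\sqrt2\zeta^3e^{\zeta^2}$. Since $L_n=q^{2-\theta}$,
$$\zeta^2\le16u_0^{2-\theta}\ell^\theta/\nu_0\le\eta\ell^\theta/2$$
for $\nu_0$ large, and (6.8) follows. By Lemma 6.3 and $D\ge n^{2/3}$,
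$$R_2\le\frac{C}{\nu^{3/2}D}\Big(\sum_{\ell\ge1}e^{(\eta-c2^{-\theta-1})\ell^\theta}+qn^{1/4}D^{-1/2}\Big)\le\frac{C}{\nu^{3/2}D}\le\frac{C\delta}n.$$

*Upper Bound for $R_3$.* If $\theta>1$, then $J-1>u_0q$ for large $n$, so $R_3=0$. If $\theta\le1$ and $\ell\le u_0q$, then
$$\Phi_J(\ell)\le(e\zeta^2/J)^{J/2}\le(16eu_0^2/\nu_0)^{J/2}\le n^{-3}$$
for $\nu_0$ large. As $\mathcal N(\mathbf i)\le2^J$, we get $R_3\le Cn^{-2}$.

Since $n^{-2}\le\delta/n$, the three bounds prove the proposition. □

Let $(Y_i')$ be constructed from $(Z_i')$, independently of $(Y_i)$. Set
$$\phi_i=\mathbb Eh\Big(\sum_{l=1}^iY_l+\sum_{l=i+1}^nY_l'\Big),\qquad M_i=\sum_{l=1}^{i-1}Y_l+\sum_{l=i+1}^nY_l'.$$
Thus $\phi_0=P'(A)$ and $\phi_n=P(A)$.

**Proposition 6.6.** *For $1\le i\le n$,*
$$\phi_i-\phi_{i-1}=\frac1{2D}\langle\mathbb E\nabla^2h(M_i),K-K'\rangle+\omega_i,\qquad\text{where }\sum_{i=1}^n|\omega_i|\le C\delta.$$

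*Proof of Proposition 6.6.* By (6.1), (6.2) and (6.6), every admissible $H$ satisfies
$$|\mathbb E(H(S_l)-H(S_{l-1}))|\le CD^{-1/2}\qquad(l\ge1).\tag{6.9}$$
By (6.3), all translates of $h$ are admissible. When $\Gamma_m\ne0$, so are all translates of
$$\frac{\nu\,\langle\nabla^2h,\Gamma_m\rangle}{(J+2)\|\Gamma_m\|}.$$

Condition on $(Y_l')$ and apply (6.6) to the corresponding translate of $h$. By (6.9) and (6.2), replacing each $S_{i-m-1}$ by $S_{i-1}$ costs at most
$$CJ\nu^{-1}D^{-1/2}\sum_mm\|\Gamma_m\|\le\frac{CJq^2}{n\sqrt D}\le\frac{C\delta}n,$$
where we used $D\ge n^{2/3}$. Therefore
$$\phi_i-\mathbb Eh(M_i)=\langle\mathbb E\nabla h(M_i),p\rangle+\Big\langle\mathbb E\nabla^2h(M_i),\sum_{m=1}^{i-1}\Gamma_m\Big\rangle+O(\delta/n).$$
Extending the last sum to all $m\ge1$ produces errors whose total over $i$ is at most $C\nu^{-1}\sum_mm\|\Gamma_m\|\le C\delta$. Since $\nabla^2h$ is symmetric, the full sum can be replaced by $K/(2D)$.

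The same argument, applied to $(Y_l')$ in reversed time, expands $\phi_{i-1}-\mathbb Eh(M_i)$ with the same $p$ and with $K'$ in place of $K$. Subtracting the two expansions ends the proof. □

### 6.2. Proofs of the Main Results

*Proof of Theorem 5.1.* Take $c_*=\varepsilon/\nu_0$. By enlarging $C$, we may suppose that $\delta$ is below any fixed constant. Then $n$ and $\nu=\varepsilon/\delta^2$ are large. Summing Proposition 6.6 and using (6.3) with $r=2$ gives (5.1).

For (5.2), set
$$\psi_i=\phi_i+\sum_{l>i}|\omega_l|+\nu^{-1/2},\qquad t_i=3-\ln\psi_i.$$
We have $\nu^{-1/2}\le\psi_i\le e$, so $2\le t_i\le\nu/2$. Moreover, $\psi_i^{-1/t_i}\le e$. By (6.3) with $r=1$, $\mathbb Eh(M_i)\le\psi_{i-1}$.

Proposition 6.6, (6.4) with $t=t_{i-1}$, and Jensen's inequality yield
$$\psi_i\le\psi_{i-1}\Big(1+\frac{b\,t_{i-1}}n\Big),\qquad b=\frac{2e\|K-K'\|}{\varepsilon}.$$
Hence $t_i\ge(1-b/n)t_{i-1}$. By (6.2), $b\le Cq\le n/2$, so $t_n\ge e^{-2b}t_0\ge\tau t_0$. Therefore
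$$P(A)\le e^{3-t_n}\le e^3\psi_0^\tau\le e^3(P'(A)+C\delta)^\tau.\qquad\square$$

*Proof of Corollary 5.2.* A padded histogram is obtained from any finer one by merging cells. So we may replace a value $D<n^{2/3}$ by a power of two in $[n^{2/3},2n^{2/3})$. Part 1 is then (5.1) with $K=K'$. For part 2, apply (5.2) to $(P,Q)$ and to $(Q,P)$. Under (3.3), $\tau$ is bounded away from zero. □

*Proof of Theorem 5.3.* Both parts use the same construction. Take an integer $k\ge3$, a number $b\in(0,1)$, and a law $\mathcal L$ on $\{1,\dots,D\}^k$ whose two-dimensional marginals are uniform.

Mark the integers independently with probability $b$. Call $\{i,\dots,i+k-1\}$ a *window* if $i$ is its only marked site. Windows are disjoint. Give each window an independent vector of labels with law $\mathcal L$, and give the other sites independent uniform labels. Draw $Z_i$ uniformly in the cell indicated by its label.

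This sequence is stationary, uniform and pairwise independent, and $a_m=0$ for $m\ge2k$. A window contains both 0 and 1 with probability at most $kb$. Relabelling that window independently and uniformly makes $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge1}$ independent. By coupling, (2.1) holds as soon as
$$3kb\,d_{TV}(\mathcal L,\text{uniform})\le\bar a(2k).\tag{6.10}$$
The number $W$ of windows contained in $\{1,\dots,n\}$ has mean $(n-k+1)b(1-b)^{k-1}$. Its variance is at most its mean, because two window events are either independent or disjoint.

(1) Take $k=3$ and a constant $b\le\min\{1/2,\bar a(6)/9\}$, so that (6.10) holds. Identify the cells with $\mathbb F_2^j$, and let $\mathcal L$ be uniform on the triples with sum zero. This is Bernstein's classical example of pairwise independence; see [14] for related stationary constructions.

Let $T$ be the sum of $\mathbb I_{\{\text{the three labels have sum }0\}}-1/D$ over all unordered triples of points, including the added ones. It is a function of $N$.

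Condition on the marks and on the total number $n'$ of points. The sum of the labels of a triple is an $\mathbb F_2$-linear form in independent uniform variables. It vanishes identically exactly when the triple is a window, and distinct nonzero forms are pairwise independent and uniform. Two different triples give the same nonzero form only if their union consists of two windows, which either triple then determines. Thus each nonzero form occurs at most twice.

So $T$ has conditional mean $(1-1/D)W$ and conditional variance at most $2\binom{n'}3/D$. Under $Q$, the same holds with $W=0$. Hence
$$\mathbb E_PT-\mathbb E_QT\ge n/C,\qquad\mathbb E_PT^2+\mathbb E_QT^2\le C(n^2+n^3/D).$$
The first claim follows from
$$(\mathbb E_PT-\mathbb E_QT)^2\le2\,d_{TV}(P,Q)\,(\mathbb E_PT^2+\mathbb E_QT^2).$$
If $D/n\to\infty$, both variances of $T$ are $o(n^2)$, and Chebyshev's inequality gives the second claim.

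(2) By merging cells, we may suppose that $C_*n/L_n\le D<2C_*n/L_n$. Take
$$k=\Big\lfloor\tfrac12\big(\ln n/(2c)\big)^{1/\theta}\Big\rfloor,\qquad b=1/k.$$
We use a law familiar from pairwise independent hashing. With probability $1/D$, all $k$ labels are equal to one uniform label. Otherwise, they are sampled uniformly without replacement. The two-dimensional marginals are uniform, and $d_{TV}(\mathcal L,\text{uniform})\le k^2/D$. Since $\bar a(2k)\ge\gamma n^{-1/2}$, condition (6.10) holds for large $n$.

Each count has mean $v=(1+\varepsilon)n/D\le Ck^2/(C_*\ln n)$. Let
$$A_n=\{\max_xN_x\ge v+k/2\}.$$
By Bennett's inequality,
$$Q(A_n)\le D\exp\Big(-\frac k4\ln\Big(1+\frac k{2v}\Big)\Big)\le D\exp\Big(-\frac k4\ln\Big(1+\frac{C_*\ln n}{Ck}\Big)\Big).$$
Since $\theta\le1$, we have $k\ge(\ln n)/C$. The function $k\mapsto k\ln(1+y/k)$ is increasing for $y>0$. So, for $C_*$ large, $Q(A_n)\le Dn^{-2}\to0$.

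Under $P$, we have $W\ge n/(3k)$ with probability tending to one. Hence the sample contains a window with equal labels with probability at least $1-e^{-n/(3kD)}-o(1)$.

Condition on the marks, on the position of the first such window, and on its label $x$. The other windows remain independent. The earlier complete ones contribute Bernoulli variables to $N_x$, and the remaining ones still have pairwise independent labels. Therefore $N_x-k$ has conditional mean $v-k/D$ and conditional variance at most $v$. As $v/k^2\to0$, Chebyshev's inequality gives
$$P(A_n)\ge1-e^{-n/(3kD)}-o(1).$$
Finally, $n/(kD)$ is of order $(\ln n)^{1/\theta-1}$. It is bounded away from zero for $\theta=1$ and tends to infinity for $\theta<1$. □
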